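\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal decay rates for linear evolution equations\\ with bounded time-dependent time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $U'(t)=AU(t)+k(t)BU(t-\tau(t))$ in a Banach space, where $\|e^{tA}\|\le Me^{-\omega t}$, $B$ is bounded, $k$ is locally integrable and $\tau$ is measurable with values in $[0,\bar\tau]$. We show that an estimate with growth factor $\exp(\theta\int_0^t|k|-\mu t)$ holds uniformly in $k$ and $\tau$ if and only if the delay-free operators $e^{dA}+\kappa B$ satisfy one inequality in some equivalent norm. We deduce that, if $M\|B\|e^{\omega\bar\tau}\int_0^t|k|\le\gamma+\omega't$ with $\omega'<(e^{\omega\bar\tau}-1)/\bar\tau$, then solutions decay at the rate $\omega-\bar\tau^{-1}\log(1+\omega'\bar\tau)$. Continelli and Pignotti obtained the rate $\omega-\omega'$ for $\omega'<\omega$. Our range and rate are the best possible in this class of equations, for every $M\ge1$. We also treat a nonlinear model, the damped wave equation and an elasticity system.
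\end{abstract}

\section{Introduction}

Feedback acts with a time lag, and the lag is seldom constant or exactly known. Even a very small delay can destabilize a damped wave equation \cite{DLP,NP06}. It is therefore natural to ask how much delayed feedback an exponentially stable system can tolerate. We study this question when the size of the feedback is measured by its time average.

Let $H\ne\{0\}$ be a real or complex Banach space and let $\bar\tau>0$. The model is
\begin{equation}\label{PA}
\begin{aligned}
U'(t)&=AU(t)+k(t)BU(t-\tau(t)),&&t>0,\\
U(t)&=f(t),&&t\in[-\bar\tau,0].
\end{aligned}
\end{equation}
Throughout, $B$ is a bounded operator on $H$, $k\in L^1_{loc}([0,\infty);\RR)$, $\tau:[0,\infty)\to[0,\bar\tau]$ is Borel measurable, and $f\in C([-\bar\tau,0];H)$. The operator $A$ generates a $C_0$-semigroup with
\begin{equation}\label{SG}
\|S(t)\|\le Me^{-\omega t},\qquad t\ge0,
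\end{equation}
where $M\ge1$ and $\omega>0$. We write
\[
U_0=f(0),\qquad \|f\|_\infty=\max_{s\in[-\bar\tau,0]}\|f(s)\|,\qquad m(t)=\int_0^t|k(s)|\,ds.
\]
The condition on the average of the coefficient is
\begin{equation}\label{mean}
M\|B\|e^{\omega\bar\tau}\,m(t)\le\gamma+\omega't,\qquad t\ge0,
\end{equation}
with constants $\gamma,\omega'\ge0$.

Constant coefficients and delays were considered by Nicaise and Pignotti \cite{NP15}. Komornik and Pignotti \cite{KP} allowed both to vary, with $\tau'\le c<1$. The closest work to ours is that of Continelli and Pignotti \cite[Theorem 3.1]{CP}, who treat continuous delays in a Hilbert space. Assuming \eqref{mean} with $\omega'<\omega$, together with $\sup_t\int_{t-\bar\tau}^t|k|<\infty$, they prove decay at the rate $\omega-\omega'$. Semilinear variants appear in \cite{P,CP2}, and the restriction $\omega'<\omega$ is still present in the recent paper \cite{CBP}.

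Another approach goes through Halanay's inequality \cite{Ha} and its nonautonomous versions. Building on \cite{LLJ}, Li and Li \cite[Theorem 4.1]{LL} obtain exponential decay under a condition which, for \eqref{PA}, reads
\begin{equation}\label{kernel}
\sup_{t\ge0}\,M\|B\|\int_0^te^{-\omega(t-s)}|k(s)|\,ds<1.
\end{equation}
Related tests are given in \cite{BB}. Condition \eqref{kernel} restricts $k$ on every time window, and no bound on the average implies it. Gy\H{o}ri and Horv\'ath \cite{GH} obtain sharp scalar estimates in terms of a solution of a generalized characteristic inequality, which has to be found for each coefficient. For renewal equations, the effect of replacing a periodic coefficient by its mean is studied in \cite{CGL}.

We prove the following results.
\begin{enumerate}
\item For given $A$ and $B$, the estimate $\|U(t)\|\le C\|f\|_\infty e^{\theta m(t)-\mu t}$, with $\theta\ge0$, holds uniformly in $k$, $\tau$ and $f$ if and only if, in some equivalent norm,
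\[
\|S(d)+\kappa B\|_*\le e^{\theta|\kappa|-\mu d},\qquad 0\le d\le\bar\tau,\quad\kappa\in\RR
\]
(Theorem \ref{criterion}). For irreducible finite-dimensional systems this criterion gives the exact worst-case exponent (Theorem \ref{finite}).

\item Under \eqref{mean} alone, solutions decay at the rate $\lambda$ whenever $\omega'<\omega_*$, where
\begin{equation}\label{rate}
\omega_*:=\frac{e^{\omega\bar\tau}-1}{\bar\tau},\qquad
\lambda:=\omega-\frac{\log(1+\omega'\bar\tau)}{\bar\tau}
\end{equation}
(Theorem \ref{decay}). Note that $\omega_*>\omega$, and that $\lambda>\omega-\omega'$ if $\omega'>0$. In the class defined by \eqref{SG} and \eqref{mean} neither number can be increased, whatever the value of $M$ (Theorem \ref{optimal}).

\item For the locally damped wave equation, assumed exponentially stable without delay and with $k$ allowed to change sign, the critical average of $|k|$ is asymptotic to $1/\bar\tau$ as $\bar\tau\to\infty$ (Theorem \ref{wavethm}). The result of \cite{CP} allows averages below $\omega e^{-\omega\bar\tau}/M$.
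\end{enumerate}

The main step is a reduction to impulses whose delay intervals do not overlap (Theorem \ref{reduction}). It adapts the mass-shifting argument of Motzkin and Straus \cite{MS} from extremal graph theory. The equivalent norm is built as in Rota and Strang \cite{RS}, and our use of irreducibility is standard in the theory of the joint spectral radius, see \cite{W}. To our knowledge, the reduction, the criterion and the constants \eqref{rate} are new.

Section \ref{well} gives well-posedness and a series for the solution. Section \ref{stab} contains the stability results and their optimality. A nonlinear model is treated in Section \ref{nonlin}, and the examples are in Section \ref{examples}.

\section{Well-posedness}\label{well}

Set $J(s)=[s-\tau(s),s]$. We call a finite set $E\subset(0,t)$ \emph{separated} if the intervals $J(s)$, $s\in E$, are pairwise disjoint. If $E=\{s_1<\dots<s_n\}$ and $r_j=s_j-\tau(s_j)$, this means that $s_j<r_{j+1}$ for $j<n$. Let $\Delta_n(t)$ be the set of such $n$-tuples. It is empty for $t\le0$.

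Let $V=f$ on $[-\bar\tau,0]$ and $V(t)=S(t)U_0$ for $t\ge0$. Put $\Phi_t(\emptyset)=S(t)U_0$ and, for a nonempty separated set $E$,
\[
\Phi_t(E)=S(t-s_n)B\,S(r_n-s_{n-1})B\cdots S(r_2-s_1)B\,V(r_1).
\]
For $n=1$ this is $S(t-s_1)BV(r_1)$. The next result is the Dyson--Phillips expansion for \eqref{PA}. For continuous delays, existence and uniqueness are proved in \cite[Theorem 2.1]{CP}.

\begin{Theorem}\label{wp}
There is exactly one $U\in C([-\bar\tau,\infty);H)$ with $U=f$ on $[-\bar\tau,0]$ and
\begin{equation}\label{Du}
U(t)=S(t)U_0+\int_0^tS(t-s)k(s)BU(s-\tau(s))\,ds,\qquad t\ge0.
\end{equation}
For $t>0$ it is the sum of the absolutely convergent series $\sum_{n\ge0}W_n(t)$, where $W_0=V$ and
\begin{equation}\label{series}
W_n(t)=\int_{\Delta_n(t)}\Phi_t(\{s_1,\dots,s_n\})\prod_{j=1}^nk(s_j)\,ds_1\cdots ds_n,\qquad n\ge1.
\end{equation}
\end{Theorem}

\begin{proof}
For continuous $W$, let $\mathcal KW$ be zero on $[-\bar\tau,0]$ and, for $t\ge0$, equal to the integral in \eqref{Du} with $W$ in place of $U$. The function $s\mapsto W(s-\tau(s))$ is Borel, separably valued and locally bounded. Hence $\mathcal KW$ is well defined and continuous. By induction,
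\begin{equation}\label{Kn}
\max_{[-\bar\tau,t]}\|\mathcal K^nW\|\le\frac{(M\|B\|m(t))^n}{n!}\max_{[-\bar\tau,t]}\|W\|.
\end{equation}
So the equation $U=V+\mathcal KU$ has the unique solution $\sum_n\mathcal K^nV$. A tuple belongs to $\Delta_{n+1}(t)$ exactly when $0<s_{n+1}<t$ and $(s_1,\dots,s_n)\in\Delta_n(r_{n+1})$. Induction and Fubini's theorem therefore give $\mathcal K^nV=W_n$.
\end{proof}

All our lower bounds use one explicit solution. Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$. Given $0<\delta\le d\le\bar\tau$ and $\kappa\in\RR$, the \emph{block} $(d,\kappa,\delta)$ consists of the following data on $[0,d+\delta]$. The coefficient is
\[
k(s)=\kappa\delta^{-1}\psi\big((s-d)/\delta\big).
\]
The delay is smooth, takes values in $[d,\bar\tau]$, equals $d$ on the support of $k$, and equals $\bar\tau$ near both endpoints. Then $U(s)=S(s)U(0)$ on $[0,d]$, and \eqref{Du} gives $U(d+\delta)=Q_\delta(d,\kappa)U(0)$, where
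\begin{equation}\label{block}
Q_\delta(d,\kappa)x=S(d+\delta)x+\kappa\int_0^1\psi(\sigma)S(\delta-\delta\sigma)BS(\delta\sigma)x\,d\sigma.
\end{equation}
The earlier history does not enter. Thus blocks can be placed one after another, which gives smooth $k$ and $\tau$, and their operators multiply. For a sequence of blocks $(\bar\tau,\pm\kappa,\delta_j)$, the $j$th pulse starts no earlier than $j\bar\tau$, so
\begin{equation}\label{budget}
\tau\equiv\bar\tau,\qquad m(t)\le|\kappa|t/\bar\tau\quad\text{for all }t\ge0.
\end{equation}

A \emph{word} is a finite sequence $w=((d_1,\kappa_1),\dots,(d_n,\kappa_n))$ in $[0,\bar\tau]\times\RR$. We set
\[
d_w=\sum_jd_j,\qquad m_w=\sum_j|\kappa_j|,\qquad
\Pi_w=(S(d_n)+\kappa_nB)\cdots(S(d_1)+\kappa_1B).
\]

\begin{Lemma}\label{realize}
Let $w$ be a word, $x\in H$ and $\varepsilon>0$. There is a finite sequence of blocks, of total length $T\in(d_w,d_w+\varepsilon)$ and with $m(T)=m_w$, such that $U(0)=x$ implies $\|U(T)-\Pi_wx\|<\varepsilon$.
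\end{Lemma}

\begin{proof}
Use the blocks $(\max\{d_j,\delta\},\kappa_j,\delta)$. As $\delta\to0$, their operators \eqref{block} stay bounded and converge strongly to $S(d_j)+\kappa_jB$. Hence their product converges strongly to $\Pi_w$.
\end{proof}

\section{Exponential stability}\label{stab}

\subsection{Reduction to separated impulses}

Fix $\tau$ and $f$. For $t>0$ and $a\ge0$, let $\mathcal R(t,a)$ be the set of all vectors
\begin{equation}\label{response}
S(t-s_n)\,T_nS(r_n-s_{n-1})\cdots T_2S(r_2-s_1)\,x_1,
\end{equation}
where $n\ge1$, $(s_1,\dots,s_n)\in\Delta_n(t)$, the real numbers $\kappa_j$ satisfy $\sum_j|\kappa_j|\le a$, and
\[
T_j=S(\tau(s_j))+\kappa_jB,\qquad x_1=S(s_1)U_0+\kappa_1BV(r_1).
\]
For $n=1$, \eqref{response} means $S(t-s_1)x_1$. One may think of \eqref{response} as the response to impulses of size $\kappa_j$ at the times $s_j$.

\begin{Theorem}\label{reduction}
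For every $k$ and every $t>0$, the vector $U(t)$ belongs to the closed convex hull of $\mathcal R(t,m(t))$. If, in addition, $\tau$ is continuous and positive, then for every $a\ge0$
\begin{equation}\label{exact}
\sup_{k:\ m(t)\le a}\|U(t)\|=\sup_{x\in\mathcal R(t,a)}\|x\|.
\end{equation}
\end{Theorem}

\begin{proof}
\textbf{Step 1: finitely many impulses.} For a finitely supported function $\kappa:(0,t)\to\RR$, set
\[
Z(\kappa)=\sum_{E\text{ separated}}\Phi_t(E)\prod_{s\in E}\kappa(s),
\]
the empty set included. We claim that $Z(\kappa)$ is in the convex hull of $\mathcal R(t,a)$ whenever $\sum_s|\kappa(s)|\le a$. We use induction on the size of the support.

Suppose that the support is contained in a separated set $\{s_1<\dots<s_n\}$, and put $\kappa_j=\kappa(s_j)$. Expand \eqref{response} by choosing one summand in $x_1$ and in each $T_j$. By the semigroup law, choosing the second summand exactly for $s_j\in E$ produces $\Phi_t(E)\prod_{s\in E}\kappa(s)$. Thus $Z(\kappa)$ equals \eqref{response}. This covers in particular supports with at most one point.

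Otherwise the support contains points $s\ne s'$ with $J(s)\cap J(s')\ne\emptyset$. No separated set contains both. Hence, with the other values fixed, $Z$ is an affine function of the pair $(\kappa(s),\kappa(s'))$. With $c=|\kappa(s)|+|\kappa(s')|$, this pair is a convex combination of $(c\sgn\kappa(s),0)$ and $(0,c\sgn\kappa(s'))$. Both replacements preserve $\sum|\kappa|$ and reduce the support. The claim follows.

\textbf{Step 2: general coefficients.} Let $a=m(t)$. If $a=0$, then $U(t)=S(t)U_0\in\mathcal R(t,0)$. If $a>0$, take $k$ Borel and let $\xi_1,\dots,\xi_N$ be independent random points of $(0,t)$ with density $|k|/a$. They are almost surely distinct. Let $\kappa^N$ take the value $(a/N)\sgn k(\xi_i)$ at $\xi_i$ and vanish elsewhere.

The random vector $Z(\kappa^N)$ is bounded and strongly measurable. By Step 1, its expectation lies in the closed convex hull of $\mathcal R(t,a)$. By \eqref{series}, each choice of $n$ of the $N$ indices contributes $n!N^{-n}W_n(t)$ to this expectation, where $n!$ counts the possible orders of the chosen points. Therefore
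\[
\mathbb E\,Z(\kappa^N)=\sum_{n=0}^N\frac{N!}{(N-n)!\,N^n}\,W_n(t).
\]
The coefficients lie in $[0,1]$ and tend to $1$ for fixed $n$. Since $\sum_n\|W_n(t)\|<\infty$, the expectation tends to $U(t)$. This proves the first assertion, and the inequality $\le$ in \eqref{exact}.

\textbf{Step 3: the reverse inequality.} Let $\tau$ be continuous and positive. Given a vector \eqref{response}, take
\[
k_\delta(s)=\sum_j\kappa_j\delta^{-1}\psi\big((s-s_j)/\delta\big),
\]
so that $\int_0^t|k_\delta|\le a$. For small $\delta$, a finite subset of $\bigcup_j[s_j,s_j+\delta]$ is separated exactly when it has at most one point in each of these intervals. The series of Theorem \ref{wp} is then a finite sum. By continuity of $\tau$ and $V$ and strong continuity of $S$, it converges to $Z(\kappa)$, that is, to \eqref{response}, as $\delta\to0$.
\end{proof}

\subsection{A necessary and sufficient condition}

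\begin{Theorem}\label{criterion}
Let $\theta\ge0$ and $\mu\in\RR$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $C$ such that, for all $\tau$, $k$ and $f$, the solution of \eqref{PA} satisfies
\[
\|U(t)\|\le C\|f\|_\infty\,e^{\theta m(t)-\mu t},\qquad t\ge0.
\]
\item[(ii)] There is $C$ such that $\|\Pi_w\|\le Ce^{\theta m_w-\mu d_w}$ for every word $w$.
\item[(iii)] There is an equivalent norm $\|\cdot\|_*$ on $H$ whose operator norm satisfies
\begin{equation}\label{norm}
\|S(d)+\kappa B\|_*\le e^{\theta|\kappa|-\mu d},\qquad 0\le d\le\bar\tau,\quad\kappa\in\RR.
\end{equation}
\end{itemize}
Under {\rm(iii)} we have
\begin{equation}\label{starest}
\|U(t)\|_*\le2e^{\theta m(t)-\mu t}\max_{[-\bar\tau,0]}\|f\|_*.
\end{equation}
The factor $2$ can be omitted if \eqref{norm} holds with $\|S(d)\|_*+|\kappa|\|B\|_*$ on the left.
\end{Theorem}

\begin{proof}
Assume (i). Apply it with $f\equiv x$ to the blocks of Lemma \ref{realize}, and let $\varepsilon\to0$. This gives (ii).

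Assume (ii) and put
\[
\|x\|_*=\sup_w e^{\mu d_w-\theta m_w}\|\Pi_wx\|.
\]
The word $((0,0))$ gives the identity, so $\|x\|\le\|x\|_*\le C\|x\|$. The operator $\Pi_w(S(d)+\kappa B)$ belongs to the word obtained by putting $(d,\kappa)$ before $w$. This proves \eqref{norm}.

Assume (iii) and write $f_*=\max\|f\|_*$. Taking $\kappa=0$ and using the semigroup law, we get $\|S(d)\|_*\le e^{-\mu d}$ for all $d\ge0$. From
\[
2\kappa B=(S(d)+\kappa B)-(S(d)-\kappa B)
\]
we get $|\kappa|\|B\|_*\le e^{\theta|\kappa|-\mu d}$ for $0\le d\le\bar\tau$.

Consider a vector \eqref{response}. If $r_1\ge0$, then $x_1=T_1S(r_1)U_0$, so $\|x_1\|_*\le e^{\theta|\kappa_1|-\mu s_1}f_*$. If $r_1<0$, then $s_1<\bar\tau$ and
\[
\|x_1\|_*\le\big(\|S(s_1)\|_*+|\kappa_1|\|B\|_*\big)f_*\le2e^{\theta|\kappa_1|-\mu s_1}f_*.
\]
Under the stronger form of \eqref{norm} the factor $2$ is not needed. The time increments in the other factors of \eqref{response} add up to $t-s_1$. Their product therefore has norm at most $\exp(\theta\sum_{j\ge2}|\kappa_j|-\mu(t-s_1))$.

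Thus $\mathcal R(t,m(t))$ lies in the closed $\|\cdot\|_*$-ball about the origin whose radius is the right side of \eqref{starest}. By Theorem \ref{reduction}, so does $U(t)$. This proves \eqref{starest} and (i).
\end{proof}

\subsection{The optimal decay rate}

\begin{Theorem}\label{decay}
Assume \eqref{mean} with $0\le\omega'\le\omega_*$, where $\omega_*$ and $\lambda$ are defined in \eqref{rate}. Then every solution of \eqref{PA} satisfies
\begin{equation}\label{main}
\|U(t)\|\le M\exp\Big(\frac{\gamma}{1+\omega'\bar\tau}\Big)\|f\|_\infty\,e^{-\lambda t},\qquad t\ge0.
\end{equation}
In particular, solutions decay exponentially if $\omega'<\omega_*$ and are bounded if $\omega'=\omega_*$.
\end{Theorem}

\begin{proof}
We use the classical norm $\|x\|_*=\sup_{t\ge0}e^{\omega t}\|S(t)x\|$, see \cite{Pazy}. It satisfies
\[
\|x\|\le\|x\|_*\le M\|x\|,\qquad\|S(d)\|_*\le e^{-\omega d},\qquad\|B\|_*\le M\|B\|.
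\]
Put
\[
q=e^{-\omega\bar\tau},\qquad z=q(1+\omega'\bar\tau)\in[q,1],\qquad
\mu=\frac{1-q/z-\log z}{\bar\tau}=\frac{\omega'}{1+\omega'\bar\tau}+\lambda.
\]
We claim that
\begin{equation}\label{scalar}
e^{\mu d}(e^{-\omega d}+y)\le e^{y/z},\qquad y\ge0,\quad0\le d\le\bar\tau.
\end{equation}
The left side is convex in $d$, so it suffices to check the endpoints. For $d=0$ we have $1+y\le e^{y/z}$, because $z\le1$. For $d=\bar\tau$ the inequality is $u\le e^{u-1}$ with $u=(q+y)/z$.

Taking $y=M\|B\||\kappa|$ in \eqref{scalar}, we obtain the stronger form of \eqref{norm} with $\theta=M\|B\|/z$. Theorem \ref{criterion} gives $\|U(t)\|\le M\|f\|_\infty e^{\theta m(t)-\mu t}$. Finally, by \eqref{mean},
\[
\theta m(t)-\mu t\le\frac{\gamma+\omega't}{1+\omega'\bar\tau}-\mu t=\frac{\gamma}{1+\omega'\bar\tau}-\lambda t.\qedhere
\]
\end{proof}

\begin{Remark}
In terms of $\beta=\limsup_{t\to\infty}m(t)/t$, Theorem \ref{decay} gives exponential decay when
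\[
M\|B\|\beta<\frac{1-e^{-\omega\bar\tau}}{\bar\tau},
\]
whereas \cite{CP} requires $M\|B\|\beta<\omega e^{-\omega\bar\tau}$. For example, let $k=(2j-1)\beta$ on $[j^2,j^2+1]$ for $j\ge1$, and $k=0$ elsewhere, with $M\|B\|\beta$ strictly between these two bounds. Theorem \ref{decay} applies, while \eqref{kernel} and both hypotheses on $k$ in \cite{CP} fail.

Theorem \ref{decay} does not contain the criterion \eqref{kernel}. For constant $k$, the latter only requires $M\|B\||k|<\omega$. The next result shows that no condition on the average alone can reach that value.
\end{Remark}

\begin{Theorem}\label{optimal}
Let $M\ge1$ and $\omega,\bar\tau,b,\omega',\varepsilon>0$, and let $\lambda$ be given by \eqref{rate}. There are operators $A,B$ on the Euclidean plane, satisfying \eqref{SG} and $\|B\|=b$, and a smooth periodic $k\ge0$, satisfying \eqref{mean} with $\gamma=0$, such that \eqref{PA} with $\tau\equiv\bar\tau$ has a solution with
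\[
\limsup_{t\to\infty}\frac1t\log\|U(t)\|>-\lambda-\varepsilon.
\]
In particular, exponential growth can occur for every $\omega'>\omega_*$. For $\omega'=\omega_*$ and $M=1$, there is a scalar equation satisfying \eqref{mean} with a solution that does not tend to zero.
\end{Theorem}

\begin{proof}
Choose unit vectors $p,y\in\RR^2$ with $\langle p,y\rangle=1/M$. For $N>0$ put
\[
Px=M\langle x,p\rangle y,\qquad Bx=b\langle x,y\rangle p,\qquad A=-\omega I-N(I-P).
\]
Then $P^2=P$, $\|P\|=M$, $\|B\|=b$ and $PBP=MbP$. Moreover,
\[
S(t)=e^{-\omega t}\big((1-e^{-Nt})P+e^{-Nt}I\big),
\]
so \eqref{SG} holds.

Define $\kappa$ by $Mbe^{\omega\bar\tau}\kappa=\omega'\bar\tau$ and repeat the block $(\bar\tau,\kappa,\delta)$ periodically. By \eqref{budget}, condition \eqref{mean} holds with $\gamma=0$. As $N\to\infty$, dominated convergence in \eqref{block} gives
\[
Q_\delta(\bar\tau,\kappa)\longrightarrow e^{-\omega(\bar\tau+\delta)}P+\kappa e^{-\omega\delta}PBP=e^{-\lambda\bar\tau-\omega\delta}P.
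\]
The limit has the distinct real eigenvalues $0$ and $e^{-\lambda\bar\tau-\omega\delta}$. So, for large $N$, the matrix $Q_\delta(\bar\tau,\kappa)$ has a real eigenvalue $\zeta_N$, and $\zeta_N\to e^{-\lambda\bar\tau-\omega\delta}$. If $U_0$ is a corresponding eigenvector, then $U(j(\bar\tau+\delta))=\zeta_N^jU_0$. Choosing first $\delta$ small and then $N$ large, we obtain $(\log\zeta_N)/(\bar\tau+\delta)>-\lambda-\varepsilon$.

For the last assertion take $H=\RR$, $A=-\omega$, $B=b$, and define $\kappa$ as above. Now $\lambda=0$ and $Q_\delta(\bar\tau,\kappa)=e^{-\omega\delta}$. Use the blocks $(\bar\tau,\kappa,2^{-j}\bar\tau)$, $j\ge1$, and $U_0=1$. Then $U\ge e^{-\omega\bar\tau}$ at the end of every block.
\end{proof}

Theorem \ref{optimal} concerns a class of systems. We now consider a single system. For $\beta>0$, let $\Lambda(\beta)$ be the supremum of $\limsup_{t\to\infty}t^{-1}\log\|U(t)\|$ over all $f$, all $\tau$, and all $k$ with $\sup_t(m(t)-\beta t)<\infty$.

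\begin{Theorem}\label{finite}
Let $H$ be finite-dimensional, and suppose that $\{0\}$ and $H$ are the only subspaces invariant under both $A$ and $B$. Then, for every $\beta>0$,
\[
\Lambda(\beta)=\min\{\theta\beta-\mu:\ \theta\ge0,\ \mu\in\RR,\ \text{\eqref{norm} holds in some norm}\}.
\]
\end{Theorem}

\begin{proof}
Write $\Lambda=\Lambda(\beta)$. It is finite, by \eqref{Kn} and the choice $k=0$. Theorem \ref{criterion} gives $\Lambda\le\theta\beta-\mu$ for each pair in the statement. We construct a pair for which equality holds.

For $x\ne0$, the span of the vectors $\Pi_vx$, over all words $v$, contains $x$ and is invariant under $S(d)$ and $I+B$. Hence it is $H$. So for every operator $R\ne0$ there is a word $v$ with $R\Pi_vx\ne0$. By compactness of $\{\|R\|=\|x\|=1\}$, there are finitely many words $v_i$ and $c>0$ such that
\[
\max_i\|R\Pi_{v_i}x\|\ge2c\|R\|\|x\|\qquad\text{for all }R\text{ and }x.
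\]

Let $\Pi_w\ne0$ and $x\ne0$. Apply Lemma \ref{realize} to a suitable $v_i$ followed by $w$. We obtain blocks of total length $T\ge d_w$ such that $U(0)=x$ implies $\|U(T)\|\ge c\|\Pi_w\|\|x\|$. The differences $T-d_w$ and $m(T)-m_w$ are bounded independently of $w$ and $x$. Thus, for a constant $c_1$ independent of $w$ and $x$,
\begin{align*}
m(T)-\beta T&\le\xi_w:=m_w-\beta d_w+c_1,\\
\log\frac{\|U(T)\|}{\|x\|}-\Lambda T&\ge\eta_w:=\log\|\Pi_w\|-\Lambda d_w-c_1.
\end{align*}

Suppose that the convex hull of the points $(\xi_w,\eta_w)$ meets the open quadrant $\{\xi<0<\eta\}$. Approximating the weights by rationals, we find a finite list of words, with repetitions, such that $\sum\xi_w<0<\sum\eta_w$. In particular $\sum d_w>0$. Starting from $U_0\ne0$, run through this list cyclically, applying the above construction each time to the current state. The lengths of the cycles lie between two positive constants, and the integrals of $|k|$ over the cycles are bounded. Over each cycle $m(t)-\beta t$ decreases, so it is bounded above on $[0,\infty)$. Over each cycle $\log\|U(t)\|-\Lambda t$ increases by at least $\sum\eta_w$. This contradicts the definition of $\Lambda$.

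We can therefore separate the convex hull from the quadrant. This gives $a,\theta\ge0$, not both zero, with $a\eta_w\le\theta\xi_w$ whenever $\Pi_w\ne0$. A word with $m_w=0$ and large $d_w$ has $\Pi_w=S(d_w)\ne0$ and $\xi_w<0$. Hence $a>0$, and we may take $a=1$. Then
\[
\|\Pi_w\|\le e^{c_1(1+\theta)}e^{\theta m_w-(\theta\beta-\Lambda)d_w}
\]
for every word. This is condition (ii) of Theorem \ref{criterion} with $\mu=\theta\beta-\Lambda$.
\end{proof}

\section{A nonlinear model}\label{nonlin}

Write $U_t(s)=U(t+s)$ for $s\in[-\bar\tau,0]$, and consider
\begin{equation}\label{NL}
U'(t)=AU(t)+G(U(t))+F(t,U_t),\qquad U=f\ \text{ on }[-\bar\tau,0].
\end{equation}
We assume that, for some $L,b\ge0$,
\begin{equation}\label{growth}
\|G(x)\|\le L\|x\|,\qquad\|F(t,\varphi)\|\le b|k(t)|\,\|\varphi\|_\infty.
\end{equation}
This allows multiple, distributed and state-dependent delays bounded by $\bar\tau$. A solution is a continuous function on $[-\bar\tau,\infty)$ for which the last two terms of \eqref{NL} are locally Bochner integrable and Duhamel's formula holds.

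The nonlinear model of \cite{CP} has $F(t,\varphi)=k(t)B\varphi(-\tau(t))$ and a Lipschitz map $G$ with $G(0)=0$. In that setting there is a unique solution, and it decays at the rate $\omega-\omega'-ML$ when this number is positive \cite[Theorems 4.1 and 4.2]{CP}.

\begin{Theorem}\label{NLthm}
Assume \eqref{growth}, and \eqref{mean} with $b$ in place of $\|B\|$. If
\[
\Theta:=e^{ML\bar\tau}+\omega'\bar\tau<e^{\omega\bar\tau},
\]
then every solution of \eqref{NL} satisfies
\[
\|U(t)\|\le Me^{\gamma/\Theta}\|f\|_\infty\exp\Big(-\Big(\omega-\frac{\log\Theta}{\bar\tau}\Big)t\Big),\qquad t\ge0.
\]
\end{Theorem}

\begin{proof}
The hypothesis implies $\tilde\omega:=\omega-ML>0$. Let $y=M\|f\|_\infty$ on $[-\bar\tau,0]$ and, for $t\ge0$,
\[
y(t)=Me^{-\omega t}\|f\|_\infty+M\int_0^te^{-\omega(t-s)}\big(L\|U(s)\|+b|k(s)|\|U_s\|_\infty\big)\,ds.
\]
Duhamel's formula gives $\|U\|\le y$. Hence, almost everywhere,
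\[
y'(t)\le-\tilde\omega y(t)+Mb|k(t)|\,y(t-\sigma(t)),
\]
where $\sigma(t)$ is the smallest maximizer of $d\mapsto y(t-d)$ on $[0,\bar\tau]$. Since $y$ is continuous, a limit of maximizers is a maximizer. So $\sigma$ is lower semicontinuous, and therefore Borel.

Let $Y$ be the solution of $Y'=-\tilde\omega Y+Mb|k(t)|Y(t-\sigma(t))$ with the same history as $y$, given by Theorem \ref{wp}. Then
\[
(y-Y)^+(t)\le Mb\int_0^t|k(s)|\max_{[0,s]}(y-Y)^+\,ds,
\]
and Gronwall's lemma gives $y\le Y$.

The equation for $Y$ satisfies \eqref{SG} with the constants $1$ and $\tilde\omega$. It satisfies \eqref{mean} with $\tilde\gamma=e^{-ML\bar\tau}\gamma$ and $\tilde\omega'=e^{-ML\bar\tau}\omega'$. Since $1+\tilde\omega'\bar\tau=e^{-ML\bar\tau}\Theta<e^{\tilde\omega\bar\tau}$, Theorem \ref{decay} applies to $Y$ and gives the stated bound.
\end{proof}

\begin{Remark}
For $\omega'>0$ we have $\Theta<e^{(ML+\omega')\bar\tau}$, so both the range and the rate improve on those of \cite{CP}. For $M=1$ they are optimal. To see this, take the example of Theorem \ref{optimal} with $\tilde\omega,\tilde\omega'$ in place of $\omega,\omega'$, subtract $LI$ from its generator, and put $G(x)=Lx$.
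\end{Remark}

\section{Examples}\label{examples}

We return to the two applications in \cite{CP}. Let $\Omega\subset\RR^n$ be a bounded domain with smooth boundary, let $\mathcal O,\tilde{\mathcal O}\subset\Omega$ be nonempty open sets, and let $a>0$.

\subsection{The damped wave equation}

Consider
\begin{equation}\label{wave}
\begin{aligned}
&u_{tt}-\Delta u+a\chi_{\mathcal O}u_t+k(t)\chi_{\tilde{\mathcal O}}u_t(x,t-\tau(t))=0&&\text{in }\Omega\times(0,\infty),\\
&u=0&&\text{on }\partial\Omega\times(0,\infty).
\end{aligned}
\end{equation}
This is \eqref{PA} for $U=(u,u_t)$ in $H=H_0^1(\Omega)\times L^2(\Omega)$, with
\[
\|(u,v)\|^2=\int_\Omega(|\nabla u|^2+|v|^2)\,dx,
\]
\[
A(u,v)=(v,\Delta u-a\chi_{\mathcal O}v),\qquad B(u,v)=(0,-\chi_{\tilde{\mathcal O}}v).
\]
The semigroup is contractive and $\|B\|=1$. We assume \eqref{SG}, which holds under the geometric control condition of \cite{BLR}. As in \cite{CP}, for $t\ge\bar\tau$ the energy is
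\[
E(t)=\frac12\|U(t)\|^2+\frac12\int_{t-\bar\tau}^t|k(s)|\int_{\tilde{\mathcal O}}|u_t(x,s)|^2\,dx\,ds.
\]
Set
\[
c(\bar\tau)=\sup_{0<\alpha\le1}M^{-\alpha}\big(1-e^{-\alpha\omega\bar\tau}\big).
\]

\begin{Theorem}\label{wavethm}
Assume \eqref{SG} and let $\beta>0$.
\begin{itemize}
\item[(a)] If $\beta\bar\tau<c(\bar\tau)$ and $\sup_t(m(t)-\beta t)<\infty$, then the energy of every solution of \eqref{wave} decays exponentially, for every delay with values in $[0,\bar\tau]$.
\item[(b)] If $\beta\bar\tau>1$, there is a smooth $k$, possibly changing sign, with $m(t)\le\beta t$, such that \eqref{wave} with $\tau\equiv\bar\tau$ has a solution with $\limsup_{t\to\infty}t^{-1}\log E(t)>0$.
\end{itemize}
Moreover, $c(\bar\tau)\to1$ as $\bar\tau\to\infty$. Thus the critical value of $\beta$ is $(1+o(1))/\bar\tau$.
\end{Theorem}

\begin{proof}
(a) Choose $\alpha\in(0,1]$ with $\beta\bar\tau<M^{-\alpha}(1-e^{-\alpha\omega\bar\tau})$. We have
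\[
\|S(t)\|\le\min\{1,Me^{-\omega t}\}\le M^\alpha e^{-\alpha\omega t}.
\]
With the constants $M^\alpha$ and $\alpha\omega$, condition \eqref{mean} holds for
\[
\omega'=M^\alpha e^{\alpha\omega\bar\tau}\beta<\frac{e^{\alpha\omega\bar\tau}-1}{\bar\tau}.
\]
By Theorem \ref{decay}, $\|U(t)\|$ decays exponentially. So does $E(t)$, because $E(t)\le\frac12(1+m(t))\max_{[t-\bar\tau,t]}\|U\|^2$ and $m$ grows at most linearly.

(b) The continuous functional $\ell(u,v)=\int_{\tilde{\mathcal O}}v\,dx$ satisfies $\ell\circ B=-\ell$. Let $\kappa=\beta\bar\tau$ and fix $\kappa'\in(1,\kappa)$. For $X\in H$, formula \eqref{block} gives
\[
\tfrac12\,\ell\big(Q_\delta(\bar\tau,\kappa)X-Q_\delta(\bar\tau,-\kappa)X\big)\longrightarrow-\kappa\,\ell(X)\qquad(\delta\to0).
\]
If $\ell(X)\ne0$, then for small $\delta$ and one choice of sign we have
\[
|\ell(Q_\delta(\bar\tau,\pm\kappa)X)|\ge\kappa'|\ell(X)|.
\]
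Start from $U_0$ with $\ell(U_0)=1$ and choose the successive blocks in this way. By \eqref{budget}, $m(t)\le\beta t$. The $j$th block ends at a time $t_j\in[j\bar\tau,2j\bar\tau]$, and $|\ell(U(t_j))|\ge(\kappa')^j$. This proves (b).

Finally, $c(\bar\tau)\le1$, and $\liminf_{\bar\tau\to\infty}c(\bar\tau)\ge M^{-\alpha}$ for every $\alpha\in(0,1]$.
\end{proof}

\subsection{A damped elasticity system}

Let $\lambda_0,\mu_0>0$ be the Lam\'e constants. For $u$ with values in $\RR^n$ and $u=0$ on $\partial\Omega$, consider
\begin{equation}\label{elastic}
u_{tt}-\mu_0\Delta u-(\lambda_0+\mu_0)\nabla\operatorname{div}u+a\chi_{\mathcal O}u_t+k(t)\chi_{\tilde{\mathcal O}}u_t(x,t-\tau(t))=0.
\end{equation}
We work in $H_0^1(\Omega)^n\times L^2(\Omega)^n$ with
\[
\|(u,v)\|^2=\int_\Omega\big(\mu_0|\nabla u|^2+(\lambda_0+\mu_0)|\operatorname{div}u|^2+|v|^2\big)\,dx,
\]
and define $B$, $E$ and $c(\bar\tau)$ as before.

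\begin{Theorem}
Suppose that the semigroup of \eqref{elastic} with $k=0$ satisfies \eqref{SG}, as it does when $\mathcal O=\Omega$. Then all conclusions of Theorem \ref{wavethm} hold for \eqref{elastic}.
\end{Theorem}

\begin{proof}
The semigroup is contractive, $\|B\|=1$, and the functional $\ell(u,v)=\int_{\tilde{\mathcal O}}v_1\,dx$ satisfies $\ell\circ B=-\ell$. Together with \eqref{SG}, these are the only properties used in the proof of Theorem \ref{wavethm}.
\end{proof}

\end{document}
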